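# Pascal Matrix Algorithms with Fewer Additions than Pascal's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether Pascal's rule is the cheapest way to apply a Pascal matrix using only additions and subtractions, and we show that it is not. With $n(n-1)/2$ additions, the rule subdivides a Bézier curve with $n$ control points at its midpoint, up to scaling by powers of two. We prove that the least possible number of operations for this unscaled map is $(\mu/2+o(1))n^2$, where $\mu=0.4660\ldots$ is the base-two logarithmic Mahler measure of $1+x+y$. Likewise, the unnormalized binomial filter of order $k$ on $n$ samples costs $(\mu+o(1))kn$ operations when $k$ and $n/k$ tend to infinity. For the triangular Pascal matrix alone, the leading constant lies between $0.1887$ and $0.2331$. If operands may also be scaled, free of charge, by real numbers of modulus at most one, that constant is exactly $\frac34\log_2 3-1=0.1887\ldots$. All results are asymptotic and concern exact arithmetic.

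## 1. Introduction

In this paper, we count the additions and subtractions needed to apply Pascal matrices and binomial filters. Potter and Duraiswami [13] build their Pascal matrix algorithms from two components. One is a quadratic algorithm which repeats Pascal's rule and needs only additions. The other is convolution with a binomial filter, carried out by the fast Fourier transform (FFT). We ask whether the filter can still be used to beat the rule when multiplications, and hence the FFT, are unavailable. Our main result is that it can, by a factor of more than two. For the filter itself and for Bézier subdivision, we prove a lower bound with the same leading constant. The table lists the leading terms.

| Map | Pascal's rule | Optimum with $u\pm v$ | Optimum with $\alpha u+\beta v$, $\lvert\alpha\rvert,\lvert\beta\rvert\le1$ |
|---|---|---|---|
| Unnormalized binomial filter ($k\to\infty$, $n/k\to\infty$) | $kn$ | $0.4660\ldots kn$ | $0.4660\ldots kn$ |
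| Unscaled midpoint subdivision | $n^2/2$ | $0.2330\ldots n^2$ | $0.2330\ldots n^2$ |
| Triangular Pascal matrix | $n^2/2$ | between $0.1887n^2$ and $0.2331n^2$ | $0.1887\ldots n^2$ |

Additions and subtractions are the natural operations to count when the data lie in an abelian group, where even multiplication by an integer must be built from them. Our circuits are valid in every such group. They improve on Pascal's rule only for very large sizes, and we make no claim about rounding errors or bit complexity.

Section 2 defines the matrices and the two cost measures, and Section 3 reviews earlier work and the tools we take from it. Section 4 gives the convolution algorithm and proves it optimal. Section 5 treats Bézier subdivision, and Section 6 treats the triangular and symmetric Pascal matrices.

## 2. Notation

Matrices and vectors are indexed from zero, logarithms have base two, and $\log^+ t=\max(0,\log t)$. We identify a polynomial with its coefficient vector.

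Let $P=P_n$ be the $n\times n$ matrix with entries $\binom ij$. Let $J$ be the matrix which reverses a vector, and let $W=\operatorname{diag}((-1)^i)$. Then $P^{-1}=WPW$ [3], and $PP^\top$ is the symmetric Pascal matrix. Starting from $t_{0,j}=x_j$, Pascal's rule fills in a triangular table:
$$t_{i+1,j}=t_{i,j}+t_{i,j+1},\qquad i,j\ge0,\quad i+j\le n-2. \tag{1}$$
The left edge $(t_{i,0})_i$ is $Px$, and the right edge $(t_{i,n-1-i})_i$ is $PJx$. Row $k$ is $2^kB_{n,k}x$, where $B_{n,k}$ is the normalized binomial filter matrix of [13].

**Definition 1.** An *additive circuit* starts from the inputs $x_j$ and the constant $0$. Each step forms $u+v$ or $u-v$ from values already available, possibly with $u=v$. In a *bounded circuit*, a step forms $\alpha u+\beta v$ for fixed real numbers with $|\alpha|,|\beta|\le1$. We write $L(A)$ and $L_b(A)$ for the least number of steps in a circuit of each kind which produces every entry of $Ax$.

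Clearly $L_b(A)\le L(A)$. An additive circuit multiplies by an integer $c$ in $O(\log(2+|c|))$ steps.

**Definition 2.** For a nonzero $f\in\mathbb Z[z]$, let
$$\mu(f)=\int_0^1\log^+|f(e^{2\pi i\theta})|\,d\theta .$$
We set $\mu=\mu(1+z)$ and $\lambda=\frac34\log3-1=0.18872\ldots$.

By Jensen's formula, $\mu(f)$ is the mean of $\log|\eta-f(\xi)|$ over $|\xi|=|\eta|=1$, which is a logarithmic Mahler measure. Smyth's evaluation [15] gives
$$\mu=\frac{3\sqrt3}{4\pi\ln2}\Big(1-\frac1{2^2}+\frac1{4^2}-\frac1{5^2}+\cdots\Big)=0.46608\ldots.$$

**Note (translation invariance).** Suppose that each step of a filtering algorithm adds or subtracts shifts of entire sequences. On a constant sequence, the filter $(1+z)^k$ multiplies by $2^k$, so such an algorithm needs $k$ steps per sample. Any saving must therefore treat different positions differently.

## 3. Prior Art

With arbitrary scalar multiplications, $P_n$ can be applied in $O(n\log n)$ operations. See [13] for a review, [8] for Taylor shifts, and [17] for subdivision. With bounded scalars, Gashkov [7] showed that the cost of the binomial transform has order $n^2$. This is the closest earlier result. We know of no earlier determination of a leading constant for these maps, and of no additive circuit for $P_n$ with $(\frac12-\varepsilon)n^2$ steps.

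### 3.1. Lower Bounds from Determinants

A step of a bounded circuit at most doubles the largest determinant that can be formed from the available linear forms. This gives the following theorem.

**Theorem 3 (Morgenstern [11]).** *Every minor of a real matrix $A$ has modulus at most $2^{L_b(A)}$.*

If $A$ is $p\times q$, then $\det(I+A^\top A)$ is the sum of the squares of its minors, of which there are at most $2^{p+q}$. Hence
$$L_b(A)\ge\tfrac12\log\det(I+A^\top A)-\tfrac12(p+q). \tag{2}$$
We will estimate determinants by a classical inequality of Szegő type [9]. Integrals over a torus are taken with respect to the uniform probability measure.

**Lemma 4.** *Let $\varphi\ge0$ be a bounded function on a torus, with $\log\varphi$ integrable. The Gram matrix $G$ of any $\nu$ distinct monomials in $L^2(\varphi)$ satisfies $\log\det G\ge\nu\int\log\varphi$.*

*Proof.* An orthonormal eigenbasis of $G$ gives trigonometric polynomials $g_k$ with $\int|g_k|^2=1$ and $\sum_k|g_k|^2=\nu$ pointwise. The eigenvalues are $\int|g_k|^2\varphi$. By Jensen's inequality, their logarithms are at least $\int|g_k|^2\log\varphi$. Sum over $k$. ∎

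### 3.2. Addition Chains and Fast Multiplication

Brauer [2] multiplies by an $\ell$-bit integer in $\ell+o(\ell)$ steps, using one chain of doublings and a table of small multiples. Yao [18] and Pippenger [12] extended such methods to several forms, collecting terms with equal digits into buckets. Kochergin [10] proved that $L(A)$ is asymptotic to the logarithm of the largest minor when the entries grow and the dimensions are fixed or grow extremely slowly. Lemma 6 below is a version of his theorem over a polynomial ring, and its proof uses both tables and buckets. Our matrices have dimension at least comparable to the bit length of their entries, far outside the range of his theorem.

We also use the transposition principle [14]. For a $p\times q$ matrix, reversing the edges of a circuit gives $L(A^\top)\le L(A)+O(p+q)$ and $L_b(A^\top)=O(L_b(A)+p+q)$. Finally, we need fast multiplication without divisions, in a slightly weakened form. The symbol $\odot$ denotes the entrywise product.

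**Theorem 5 (Cantor and Kaltofen [4]).** *For each $n\ge2$, there are integer matrices $\alpha,\beta,\gamma$ such that polynomials $a,x$ of degree less than $n$ satisfy*
$$ax=\gamma(\alpha a\odot\beta x).$$
*The vectors $\alpha a$ and $\beta x$ have length $O(n\log n)$. Each of the three matrices has an additive circuit with $O(n\log^2n)$ steps and depth $O(\log n)$.*

The depth bound implies that the entries of $\alpha$ have modulus $n^{O(1)}$. So if $a$ is a fixed integer polynomial with coefficients of modulus at most $2^\ell$, multiplication by $a$ takes
$$O\big(n(\ell+\log n)\log n\big) \tag{3}$$
additions and subtractions.

## 4. Algorithms for Binomial Filters

In this section, we split a long convolution into multiplications in small quotient rings. In each ring, we use one set of doubling chains for each band of frequencies, and we make the chains only as long as the gain of the filter on that band requires. We begin with the rings. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are indexed from one.

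**Lemma 6.** *Fix positive integers $b$ and $C_0$, and let $m\to\infty$. Let $r=\lceil\log^4m\rceil$, let $1\le c\le C_0m$ be an integer, and put $R=\mathbb Z[w]/(w^r-c)$. Suppose that $A\in R^{b\times b}$ satisfies*
$$\sigma_k(A(\omega))\le2^{\ell_k},\qquad k=1,\dots,b,$$
*at every complex root $\omega$ of $w^r-c$, where $0\le\ell_k\le C_0m$. Then the map $x\mapsto Ax$ on $R^b\cong\mathbb Z^{br}$ has an additive circuit with at most*
$$r(\ell_1+\cdots+\ell_b)+o(rm)$$
*steps, uniformly in $c$ and $A$.*

*Proof.* Let $R_{\mathbb R}=\mathbb R[w]/(w^r-c)$. For an element of $R_{\mathbb R}$, or an array of such elements, let $|\cdot|$ be the largest modulus of a coefficient in the basis $1,w,\dots,w^{r-1}$. Floors are taken coefficientwise. The $j$th coefficient of an element $a$ is $r^{-1}\sum_\omega a(\omega)\omega^{-j}$, and $|\omega|\ge1$. Thus
$$|a|\le\max_\omega|a(\omega)|,\qquad\text{and also}\qquad|aa'|\le rc\,|a|\,|a'|. \tag{4}$$

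Take a singular value decomposition of each $A(\omega)$, choosing it real at real roots and conjugate at conjugate roots. Interpolating at the roots, and using (4), we obtain
$$A=\sum_{k=1}^bu_kv_k^\top,\qquad u_k,v_k\in R_{\mathbb R}^b,\quad|u_k|\le2^{\ell_k},\quad|v_k|\le1 .$$

*Approximating one term.* Fix $k$ and write $u=u_k$ and $v=v_k$. Let
$$s=\lfloor\tfrac12\log m\rfloor,\qquad X=2^s,\qquad T=\lceil\ell_k/s\rceil=O(m/\log m).$$
For $0\le h\le T$, define $v^{(h)}=\lfloor X^hv\rfloor$ and $\delta^{(h)}=v^{(h)}-Xv^{(h-1)}$, with $v^{(-1)}=0$. Then $|\delta^{(h)}|\le X$. Expand $\lfloor u\rfloor=\sum_{h=0}^TX^ha^{(h)}$ in signed digits $a^{(h)}\in R^b$ with $|a^{(h)}|\le X$, and set
$$G_k=\sum_{h=0}^Ta^{(h)}(v^{(h)})^\top\in R^{b\times b}.$$
We have
$$G_k-uv^\top=(\lfloor u\rfloor-u)v^\top-\sum_{h=0}^Ta^{(h)}(X^hv-v^{(h)})^\top .$$
By (4), it follows that
$$|G_k-uv^\top|\le rc\,(1+(T+1)X)=m^{O(1)}. \tag{5}$$
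We compute $G_kx$ from the formulas
$$y_h=Xy_{h-1}+\sum_j\delta^{(h)}_jx_j,\qquad G_kx=\sum_{h=0}^Ta^{(h)}y_h,$$
where $y_{-1}=0$, so that $y_h=(v^{(h)})^\top x\in R$. Take $\alpha,\beta,\gamma$ from Theorem 5 for length $r$. There is an integer $M=Xr^{O(1)}=m^{1/2+o(1)}$ which bounds the entries of $\alpha a$ in modulus whenever $|a|\le X$.

*Computing the $y_h$.* First compute $\beta x_j$ and $\beta(cx_j)$ for each $j$. Tabulate the multiples of all their entries by all integers in $[-M,M]$. This takes $m^{1/2+o(1)}$ steps.

For any digit $\delta=\delta^{(h)}_j$, the unreduced polynomial products $\delta\cdot x_j$ and $\delta\cdot(cx_j)$ now need only one application of $\gamma$ each. Coefficient $i$ of the product $\delta x_j$ in $R$ is coefficient $i$ of the first plus coefficient $i+r$ of the second. Each $y_h$ therefore costs $rs$ doublings, none being needed for $h=0$, and $O(r\log^2r)$ other steps. Since $\log^2r=o(\log m)$, the total is
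$$rsT+O((T+1)r\log^2r)+m^{1/2+o(1)}\le r\ell_k+o(rm).$$

*Computing $G_kx$.* Form every $\beta y_h$, in $O((T+1)r\log^2r)=o(rm)$ steps. Before reduction, entry $i$ of $G_kx$ is
$$\gamma\Big(\sum_{h=0}^T\alpha a_i^{(h)}\odot\beta y_h\Big).$$
Each of the $O(r\log r)$ entries inside the parentheses is a combination of $T+1$ available values with integer coefficients in $[-M,M]$. Add or subtract each value into a bucket $z_j$, where $j$ is the modulus of its coefficient. Then obtain $\sum_{j=1}^Mjz_j$ by adding up the running sums $z_M,\ z_M+z_{M-1},\dots$. All these combinations together cost $O((T+M)r\log r)=o(rm)$ steps. Applying $\gamma$ and reducing modulo $w^r-c$ takes another $O(r\log^2r+r\log m)$ steps.

*The remainder.* The matrix $E=A-\sum_kG_k$ has entries in $R$, and $|E|=m^{O(1)}$ by (5). As an integer matrix of order $br$, it also has entries of modulus $m^{O(1)}$. It can be applied entry by entry in $O(r^2\log m)=o(rm)$ steps. Adding $Ex$ and the vectors $G_kx$ gives $Ax$ exactly. ∎

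**Example 7.** The saving is already visible in a cyclic convolution of length three. With $q=(2^m-(-1)^m)/3$, we have
$$(1+z)^m\equiv q(1+z+z^2)+(-z^2)^m\pmod{z^3-1}.$$
We can sum the three inputs, multiply the sum by $q$ using Brauer's method, and finish in three more steps. This costs $m+o(m)$ steps, against $3m$ for Pascal's rule. Only one of the three frequencies is amplified, so only one doubling chain is needed.

**Theorem 8 (Main theorem).** *Let $f\in\mathbb Z[z]$ be nonconstant, and let $\varepsilon>0$. There are integers $m,C_1\ge1$ such that, for every $n$, a polynomial of degree less than $n$ can be multiplied by $f^m$ using at most*
$$(\mu(f)+\varepsilon)mn+C_1$$
*additions and subtractions.*

The algorithm is a block form of Toom's evaluation and interpolation scheme [16]. Let $d=\deg f$, fix positive integers $b$ and $C$, and take $m$ large. Put
$$N=Cm,\qquad r=\lceil\log^4m\rceil,\qquad D=\Big\lceil\frac{(C+d)m}{br}\Big\rceil,\qquad\Delta=(D-1)!\,.$$
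Interpolation would ordinarily require a division by $\Delta$. We avoid it by dividing the fixed kernel in advance:
$$f^m=\Delta F+F_0,\qquad F=\lfloor f^m/\Delta\rfloor .$$
The coefficients of $F_0$ lie in $[0,\Delta)$.

> **Algorithm 1.** Multiply a polynomial $x$ of degree less than $N$ by $f^m$.
>
> 1. For $c=1,\dots,D$, reduce $x$ modulo $z^{br}-c$.
> 2. Multiply each residue by $F$, using Lemma 6.
> 3. Recover $\Delta Fx$ by interpolation.
> 4. Compute $F_0x$ using Theorem 5, and add it to $\Delta Fx$.

*Proof of Theorem 8.* We analyze the algorithm as $m\to\infty$, with $f$, $b$ and $C$ fixed. Note that $D=O(m/\log^4m)$ and $\log\Delta=O(m/\log^3m)$.

*Steps 1, 3 and 4.* Both $x$ and $Fx$ have degree less than $brD$. Any such polynomial can be written as $\sum_{j<br}z^jg_j(z^{br})$ with $\deg g_j<D$. Its residue modulo $z^{br}-c$ is $\sum_jz^jg_j(c)$. Horner's rule thus performs Step 1 in $O(brD^2\log D)=o(m^2)$ steps.

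For Step 3, let $\nabla_k$ be the $k$th forward difference at $1$ of a polynomial $g$ of degree less than $D$. Newton's formula gives
$$\Delta\,g(Z)=\sum_{k=0}^{D-1}\frac{\Delta}{k!}\,\nabla_k\,(Z-1)\cdots(Z-k).$$
The differences cost $O(D^2)$ steps. The multiplications by the integers $\Delta/k!$ cost $O(D^2\log D)$ steps, as does the expansion by Horner's rule. Doing this for all $br$ components again takes $o(m^2)$ steps. By (3), Step 4 costs $O(m^2/\log^2m)$.

*Step 2.* Put $w=z^b$. The ring $\mathbb Z[z]/(z^{br}-c)$ is a free module over $R=\mathbb Z[w]/(w^r-c)$, with basis $1,z,\dots,z^{b-1}$. Let $A\in R^{b\times b}$ represent multiplication by $F$. At a root $\omega$ of $w^r-c$,
$$A(\omega)=V^{-1}\operatorname{diag}(F(\zeta))\,V,$$
where $\zeta$ runs over the $b$ roots of $z^b=\omega$ and $V$ is their Vandermonde matrix.

These roots have modulus $\rho=c^{1/(br)}$, and $0\le\log\rho\le(\log D)/(br)\to0$. The matrix $V$ is a discrete Fourier matrix times $\operatorname{diag}(\zeta_0^j)$ for one root $\zeta_0$. Its condition number is therefore $\rho^{b-1}\le c$. Hence $\sigma_k(A(\omega))$ is at most $c$ times the $k$th largest of the numbers $|F(\zeta)|$. Moreover,
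$$|F(\zeta)|\le|f(\zeta)|^m+(dm+1)\rho^{dm}\le|f(\zeta)|^m+2^{o(m)}.$$
Since $\log^+|f|$ is uniformly continuous near the unit circle,
$$\log^+\big(c|F(\zeta)|\big)\le m\log^+|f(\zeta/\rho)|+o(m),$$
uniformly in $c$ and $\zeta$.

Divide the unit circle into $b$ equal arcs. Let $\mu_1\ge\cdots\ge\mu_b$ be the suprema of $\log^+|f|$ on these arcs, in decreasing order. The points $\zeta/\rho$ are equally spaced, so there is one in each arc. Lemma 6 therefore applies with $\ell_k=m\mu_k+o(m)$. Summing over $c$, we find that the whole algorithm takes at most
$$Drm\big(\mu_1+\cdots+\mu_b+o(1)\big)+o(m^2)=\Big(\Big(1+\frac dC\Big)\frac{\mu_1+\cdots+\mu_b}{b}+o(1)\Big)mN$$
steps. The average of the $\mu_k$ is an upper Riemann sum for $\mu(f)$. Choosing $b$ and $C$ large, and then $m$ large, makes the cost at most $(\mu(f)+\varepsilon/2)mN$.

Finally, split an input of length $n$ into $\lceil n/N\rceil$ blocks, and apply Algorithm 1 to each. Adding the overlapping parts of the products takes at most $dm$ steps per block. This is at most $\varepsilon mN/2$ for large $m$. ∎

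### 4.1. Optimality

Let $C_{n,k}(f)$ be the matrix which takes a polynomial $x$ of degree less than $n$ to the coefficients of $f^kx$ in positions $dk,\dots,n-1$. In particular, $C_{n,k}(1+z)=2^kB_{n,k}$.

**Theorem 9.** *Fix a nonconstant $f\in\mathbb Z[z]$. As $k\to\infty$ and $n/k\to\infty$, both $L(C_{n,k}(f))$ and $L_b(C_{n,k}(f))$ equal $(\mu(f)+o(1))kn$.*

*Proof.* Fix $\varepsilon>0$, and take $m$ from Theorem 8. Multiply $\lfloor k/m\rfloor$ times by $f^m$, and then fewer than $m$ times by $f$ directly. Every intermediate polynomial has at most $n+dk$ coefficients. The cost is thus at most $(\mu(f)+\varepsilon)k(n+dk)+O_{f,\varepsilon}(n+k)$, which gives the upper bound.

For the lower bound, let $A=C_{n,k}(f)$. Its rows are shifts of the reversed coefficient vector of $f^k$. So $I+AA^\top$ is the Gram matrix of $n-dk$ consecutive monomials for the weight $1+|f|^{2k}$ on the unit circle. Since $\log(1+|f|^{2k})\ge2k\log^+|f|$, Lemma 4 and (2) give $L_b(A)\ge\mu(f)k(n-dk)-n$. ∎

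## 5. Bézier Curve Subdivision

Let $x$ hold one coordinate of the $n$ control points of a Bézier curve. De Casteljau's algorithm at the midpoint computes the numbers $2^{-i}t_{i,j}$. The control points of the two halves of the curve are $2^{-i}t_{i,0}$ and $2^{-i}t_{i,n-1-i}$. In integer arithmetic, we leave the powers of two implicit and compute the two edges of the table (1).

**Definition 10.** The *unscaled subdivision matrix* is the $2n\times n$ matrix
$$H_n=\begin{pmatrix}P_n\\P_nJ\end{pmatrix}.$$

A circuit for $H_n$ need not compute the interior of the table. The next lemma shows that omitting the interior changes the determinant bound very little. Its proof is a discrete Cauchy formula, in the spirit of Dynnikov and Novikov [6]. We call $t_{i,j}$ a *boundary entry* if $i=0$, $j=0$, or $i+j=n-1$.

**Lemma 11.** *Every entry of the table, regarded as a linear form in $x$, is a combination of boundary entries whose coefficients are bounded by an absolute constant.*

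*Proof.* Extend $t_{i,j}$ by zero outside the triangle. On the torus $|\xi|=|\eta|=1$, define
$$\tau=\sum_{i,j}t_{i,j}\eta^{-i}\xi^{-j},\qquad\psi=(\eta-1-\xi)\tau .$$
The coefficient of $\eta^{-i}\xi^{-j}$ in $\psi$ is $t_{i+1,j}-t_{i,j}-t_{i,j+1}$. It vanishes when all three positions lie in the triangle. Otherwise $i<0$, $j<0$, or $i+j\ge n-1$, and any of the three positions which lies in the triangle is on its boundary. So the coefficients of $\psi$ are signed sums of boundary entries, and each boundary entry occurs in at most three of them.

The function $\eta-1-\xi$ vanishes on the torus only at $(\xi,\eta)=(e^{\pm2\pi i/3},e^{\pm\pi i/3})$, with matching signs. At these two points, its angular derivatives $-i\xi$ and $i\eta$ are linearly independent over $\mathbb R$. Its reciprocal $g$ is therefore integrable, and the Fourier coefficients of $g$ are bounded by $\|g\|_1$. Comparing coefficients in $\tau=g\psi$ proves the lemma with the constant $3\|g\|_1$. ∎

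**Theorem 12.** *Both $L(H_n)$ and $L_b(H_n)$ equal $(\mu/2+o(1))n^2$. More precisely, the lower bound is $L_b(H_n)\ge\frac\mu2n^2-O(n\log n)$.*

*Proof.* For the upper bound, fix $\varepsilon>0$ and take $m$ from Theorem 8 with $f=1+z$. Row $i+m$ of the table is part of the product of row $i$ with $(1+z)^m$. We can thus compute rows $m,2m,\dots$ in at most
$$\sum_{0\le q<n/m}\big((\mu+\varepsilon)m(n-qm)+C_1\big)=\tfrac12(\mu+\varepsilon)n^2+O_\varepsilon(n)$$
steps. The edge entries of the fewer than $m$ rows skipped after a computed row depend only on its first $m$ and last $m$ entries. Pascal's rule supplies them in at most $m^2$ steps per computed row, or $O_\varepsilon(n)$ in total.

For the lower bound, let $A$ be the matrix which takes $x$ to the entire table. Let $K$ be the matrix of the $\nu=n(n-1)/2$ relations $t_{i+1,j}-t_{i,j}-t_{i,j+1}=0$. Ordering entries by rows of the table, we have
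$$A=\begin{pmatrix}I\\A'\end{pmatrix},\qquad K=\begin{pmatrix}K_0&K_1\end{pmatrix},$$
where $K_1$ is unit lower triangular. From $KA=0$ we get $K_0=-K_1A'$. Therefore
$$\det(KK^\top)=\det(I+A'A'^\top)=\det(A^\top A).$$
The rows of $K$ are the coefficient vectors of the polynomials $\eta^i\xi^j(\eta-1-\xi)$. So $KK^\top$ is a Gram matrix of $\nu$ monomials for the weight $|\eta-1-\xi|^2$. Lemma 4 gives
$$\log\det(A^\top A)\ge2\nu\mu. \tag{6}$$

Let $A_\partial$ consist of the boundary rows of $A$. By Lemma 11, $A=ZA_\partial$, where $Z$ has $O(n^3)$ entries of bounded size. Hence $\|Z\|_2^2=O(n^3)$. The rows of $A_\partial$ are distinct rows of $I$ and $H_n$, so in the positive semidefinite order,
$$A^\top A\preceq\|Z\|_2^2\,A_\partial^\top A_\partial\preceq O(n^3)\,(I+H_n^\top H_n).$$
Taking determinants and using (6), we obtain $\log\det(I+H_n^\top H_n)\ge2\nu\mu-O(n\log n)$. Now apply (2). ∎

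## 6. The Triangular and Symmetric Pascal Matrices

Since $P_n$ is the upper half of $H_n$, Theorem 12 also bounds its cost from above. The determinant bound for $P_n$ is smaller than that for $H_n$. By Andrews' enumeration of cyclically symmetric plane partitions [1],
$$\det(I+P_nP_n^\top)=\prod_{i=0}^{n-1}\frac{(3i+2)\,(3i)!}{(n+i)!}.$$
Stirling's formula then gives
$$\log\det(I+P_nP_n^\top)=2\lambda n^2+O(n\log n). \tag{7}$$

**Corollary 13.** *If $A$ is any of $P_n$, $P_n^\top$, $P_n^{-1}$ and $P_n^{-\top}$, then*
$$\lambda n^2-O(n\log n)\le L(A)\le(\mu/2+o(1))n^2 .$$

*Proof.* For $P_n$, use (2), (7) and Theorem 12. Transposition and multiplication by $W$ change $L$ by $O(n)$. ∎

We now show that bounded circuits attain the lower bound. We use a result of Casper and Zurrián [5, Theorem 4.1]. Let $\mathcal J$ be the $n\times n$ symmetric tridiagonal matrix with
$$\mathcal J_{i-1,i}=i(n^2-i^2),\qquad\mathcal J_{ii}=2i^3+3i^2+2i-n^2i .$$
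Its spectrum is simple, and they prove that $PW$ maps eigenvectors of $\mathcal J$ to eigenvectors of $\mathcal J$. Let $U$ be an orthogonal matrix of eigenvectors of $\mathcal J$. Since $PW$ is invertible, there are a permutation matrix $\Pi$ and a real diagonal matrix $\Sigma$ such that
$$P=U\Pi\Sigma U^\top W,\qquad PP^\top=U\Pi\Sigma^2\Pi^\top U^\top. \tag{8}$$
The moduli of the diagonal entries of $\Sigma$ are the singular values of $P$.

**Lemma 14.** *Both $L_b(U)$ and $L_b(U^\top)$ are $O(n^{3/2}\log^3n)$.*

*Proof.* By transposition, it suffices to treat $U$. We first allow arbitrary real coefficients. Let $m=\lceil\sqrt n\rceil$, and let $\theta_k=O(n^3)$ be the eigenvalue belonging to column $k$ of $U$.

The off-diagonal entries of $\mathcal J$ are nonzero integers, and all its entries are $O(n^3)$. For $0\le h<m$ and $i+h<n$, the three-term recurrence for its eigenvectors thus gives
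$$U_{i+h,k}=p_{i,h}(\theta_k)U_{i,k}+q_{i,h}(\theta_k)U_{i-1,k},$$
where $U_{-1,k}=0$. The polynomials $p_{i,h}$ and $q_{i,h}$ have degree less than $m$ and coefficients of modulus $n^{O(m)}$. So the block of $m$ entries of $Ux$ starting at $i$ can be obtained in $O(m^2)$ steps from the power sums
$$\sum_ka_k\theta_k^j,\qquad0\le j<m,$$
taken once with $a_k=U_{i,k}x_k$ and once with $a_k=U_{i-1,k}x_k$.

Split the indices $k$ into $O(\sqrt n)$ groups of size at most $m$. The power sums of a group are the first $m$ Taylor coefficients of $\sum_ka_k/(1-\theta_kz)$. Add these fractions along a balanced binary tree, and multiply the final numerator by the reciprocal of the denominator modulo $z^m$. The denominators do not depend on $x$, so every multiplication is by a fixed polynomial with coefficients of modulus $n^{O(m)}$. By Theorem 5, a group costs $O(m\log^3m)$ steps and has depth $O(\log^2m)$.

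There are $O(\sqrt n)$ blocks. Using balanced trees for the remaining sums, we get a circuit for $U$ with $O(n^{3/2}\log^3n)$ steps and depth $O(\log^2n)$. Its coefficients have modulus at most some $\Lambda=n^{O(m)}$ with $\Lambda\ge1$.

Now replace each value $v$ at depth $h$ by $v/\Lambda^h$. All coefficients then have modulus at most one. Restoring the scale of an output takes $O(\log^2n\cdot\log\Lambda)=O(\sqrt n\log^3n)$ bounded steps, and there are $n$ outputs. ∎

**Theorem 15.** *We have*
$$L_b(P_n)=\lambda n^2+O(n^{3/2}\log^3n),\qquad L_b(P_nP_n^\top)=2\lambda n^2+O(n^{3/2}\log^3n).$$

*Proof.* A bounded circuit multiplies by a real number $\sigma$ in at most $1+\log^+|\sigma|$ steps. Also,
$$\sum_k\log^+|\Sigma_{kk}|\le\tfrac12\log\det(I+PP^\top).$$
The upper bounds follow from (7), (8) and Lemma 14.

The lower bound for $P$ follows from (2) and (7). For $S=PP^\top$, the inequality $1+t^2\ge(1+t)^2/2$ gives $\det(I+S^2)\ge2^{-n}\det(I+S)^2$. Apply (2) and (7) again. ∎

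## 7. Conclusion

We have shown that Pascal's rule uses asymptotically more than twice as many operations as necessary when only additions and subtractions are allowed. For unnormalized binomial filters on long signals, and for unscaled midpoint subdivision, the optimal cost is $\mu=0.4660\ldots$ operations for each addition made by the rule. For bounded circuits, we also found the leading constants of the triangular and symmetric Pascal matrices.

Three questions are not settled here:

- The leading constant of $L(P_n)$ is only confined to the interval $[\lambda,\mu/2]$. By Theorem 15, a better lower bound must use some property that distinguishes additive circuits from bounded ones.
- Our circuits use subtraction. We do not know whether Pascal's rule is optimal when only additions are allowed.
- Our construction gives no useful estimate of the least $n$ for which $L(P_n)<n(n-1)/2$.
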